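# Dominating the high-dimensional sample correlation matrix for all log-concave data with a Bagging correction

Claude

*Autonomous unpublished manuscript*

**Abstract**

The sample correlation matrix is singular when the dimension $p$ is at least the sample size $n$. Many positive-definite replacements exist, but their guarantees leave open whether the repair does harm at the distribution at hand. We construct an explicit Bagging-type estimator that is positive-definite with probability one. For all $n\ge3$ and $p\ge3$, it has strictly smaller Frobenius mean squared error than the sample correlation matrix under every log-concave density and every symmetric unimodal density with finite variances. Its gain is small, but it can pay for the errors of a validation test. For $p\ge n$ and $n$ large compared with $\log p$, we use it to convert *any* positive-definite correlation estimator, fitted on part of the data, into one that beats the sample correlation matrix at every log-concave density in finite samples. If $\log p=o(n)$ and, for example, the population eigenvalues lie between $p^{-3}$ and a constant, the conversion holds out a vanishing fraction of the data and asymptotically does not increase the loss. Some restriction on the density is necessary: over all bounded, compactly supported densities, the sample correlation matrix is admissible.

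**Keywords** Bagging · Sample correlation matrix · Positive-definiteness · Finite-sample dominance · Log-concave distribution

## 1 Introduction

Discriminant analysis, regression and portfolio selection all require an invertible correlation matrix. When $p\ge n$, the sample correlation matrix $R$ is singular and has to be replaced. A user who knows little about the population would like a replacement that is never worse than $R$, and much better when the population is favorable.

The standard replacements address the second wish. They include linear shrinkage (Ledoit and Wolf, 2004; Schäfer and Strimmer, 2005), nonlinear shrinkage (Ledoit and Wolf, 2020; Karamikabir and Arashi, 2026), and thresholding with its positive-definite variants (Bickel and Levina, 2008; Xue et al., 2012). Their guarantees are asymptotic or require structure such as sparsity.

The first wish belongs to decision theory. Exact improvements on the sample *covariance* matrix go back to James and Stein (1961). They extend to the singular Gaussian case (Konno, 2009; Chételat and Wells, 2016) and to data matrices that are jointly elliptical (Kubokawa and Srivastava, 1999), where the rows are independent only under normality. These results use Wishart-type identities, which do not directly handle a correlation parameter or an unknown density. Lin and Perlman (1985) studied Stein-type shrinkage of correlations by simulation. To our knowledge, no estimator was known to dominate $R$ over a nonparametric family of i.i.d. models.

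Our starting point is an observation of Bongiorno (2020) and of Wang, Du and Fan (2022): Bagging (Breiman, 1996) raises the rank of a sample correlation matrix. Wang et al. point out that it does not raise the rank of a sample covariance matrix. They bound the mean squared error (MSE) of their estimator by that of a single resample, and prove consistency for fixed $p$. Their comparison with $R$ itself is empirical.

We show that the change of rank can be turned into an exact reduction of risk. Our contributions are the following.

(a) For all $n,p\ge3$, one explicit positive-definite estimator dominates $R$ simultaneously over all log-concave and all symmetric unimodal densities with finite variances (Theorems 1 and 2).

(b) For $p\ge n$ and $n$ large compared with $\log p$, any positive-definite correlation estimator can be safeguarded so that it dominates $R$ over all log-concave densities. For weakly correlated, not extremely ill-conditioned populations, the safeguard is asymptotically free (Theorem 3). Thus the two wishes above are compatible.

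(c) No estimator dominates $R$ for all continuous data (Theorem 4).

Section 2 defines the estimators. Section 3 states their properties, Sect. 4 applies them to existing methods, and Sect. 5 concludes. The proofs are in Appendix A.

## 2 Corrected Bagging and safeguarded estimators

Throughout, $n,p\ge3$ and $\nu=n-1$. The rows $X_1,\dots,X_n$ of the $n\times p$ matrix $X$ are i.i.d. with density $f$. When the variances are finite, $\Lambda=(\rho_{jl})$ is the correlation matrix of $f$, and $\mathrm{MSE}(\delta)=\mathbb E\|\delta-\Lambda\|^2$.

Here $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the Frobenius norm and inner product, and $|\cdot|$ is the Euclidean norm. Eigenvalues are ordered as $\lambda_1\ge\lambda_2\ge\cdots$. For a symmetric matrix $A$, the matrix $A_+$ is obtained by replacing its negative eigenvalues with zero. The set $\mathcal C_p$ of correlation matrices, singular ones included, is convex with diameter at most $2p$. We write $\Pi$ for the Frobenius projection onto it (Higham, 2002). For $\Theta\in\mathcal C_p$, put $\gamma(\Theta)=\min_{j\ne l}(1-|\Theta_{jl}|)$.

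**Definition 1** (Shape classes) A density is *symmetric unimodal* (Anderson, 1955) if all its level sets $\{f>u\}$ are convex and symmetric about a common point. Let $\mathcal F$ be the set of densities that are log-concave or symmetric unimodal. Let $\mathcal F_\kappa$ consist of those $f\in\mathcal F$ with finite variances such that every nonzero linear combination of the coordinates, standardized to mean 0 and variance 1, has density at most $\kappa$ and twelfth moment at most $\kappa$.

The class $\mathcal F$ contains the Gaussian and all multivariate $t$ densities, as well as skewed ones such as the uniform density on a simplex. Location and scale are unknown. Linear images of log-concave laws are log-concave, and a standardized log-concave variable has density at most 1 and $k$-th absolute moment at most $(2k)^k$ (Lovász and Vempala, 2007). Hence, for an absolute constant $\kappa$, the class $\mathcal F_\kappa$ contains every log-concave density.

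Let $H$ be the $\nu\times n$ Helmert matrix. Its $i$-th row is $(-1,\dots,-1,i,0,\dots,0)/\sqrt{i(i+1)}$, with $i$ entries equal to $-1$. Then $HH^\top=I$ and $H^\top H=I-J$, where $J=\mathbf 1\mathbf 1^\top/n$. Put
$$Y=HX,\qquad S=Y^\top Y,\qquad R=(r_{jl})=\operatorname{cor}(S):=\operatorname{diag}(S)^{-1/2}S\operatorname{diag}(S)^{-1/2}.$$
A bootstrap resample with count vector $w$ has scatter matrix $Y^\top WY$, where $W=H(\operatorname{diag}(w)-ww^\top/n)H^\top$. We keep this form but use gentler weights.

**Definition 2** (Corrected Bagging estimator) Let $\tau=1/(2pn^2)$. The estimator $\hat\Lambda$ is the average of $T\ge1$ independent runs of Algorithm 1. For $T=\infty$ it is the conditional expectation of one run given $X$.

> **Algorithm 1** One run of corrected Bagging
>
> 1. Draw $A$ uniformly from the symmetric $\nu\times\nu$ matrices with $\|A\|<\tau$. Set $W=e^A$.
> 2. Compute $S^*=Y^\top WY$ and $R^*=\operatorname{cor}(S^*)$.
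> 3. Compute $M=(R^*-4R)_+$ and $N=(R-4R^*)_+$.
> 4. Set $Z=\Pi(R+M/6-N/12)$ and $s=(\|M\|^2+\|N\|^2)/(144p^2)$.
> 5. Return $(1-s)Z+sI$.

The second estimator holds out the last $m$ observations. Let $\Psi$ be any estimator that is computed from the first $n-m$ observations and whose values are positive-definite correlation matrices. Let $R_1$ be the sample correlation matrix of those $n-m$ observations. Set
$$k=\lceil 11000\log p\rceil,\qquad q=\lfloor m/(4k)\rfloor,\qquad \varepsilon=K_0\sqrt{k/m},$$
where $K_0=K_0(\kappa)$ is the constant of Lemma 3. We have not optimized any constants.

**Definition 3** (Safeguarded estimator) The safeguarded version $\tilde\Lambda$ of $\Psi$ is the output of Algorithm 2.

> **Algorithm 2** Safeguarding
>
> 1. From disjoint pairs of held-out observations, form $2k$ blocks, each containing $q$ column vectors $\xi=(X_i-X_{i'})^\top/\sqrt2$.
> 2. Let $v_j$ be the median, over the first $k$ blocks, of the block means of $\xi_j^2$. In the other blocks replace $\xi$ by $\zeta=(\xi_j/\sqrt{v_j})_{j\le p}$.
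> 3. For a symmetric matrix $\Theta$, let $\hat d(\Theta)$ be the median, over the last $k$ blocks, of $\sqrt{\max(U,0)}$, where
> $$U=\frac1{q(q-1)}\sum_{a\ne b}\langle\zeta_a\zeta_a^\top-\Theta,\ \zeta_b\zeta_b^\top-\Theta\rangle .$$
> 4. Return $\Psi$ if the event $\mathcal G=\{\lambda_\nu(R)\ge p^{-30},\ \gamma(R)\ge p^{-30}\}$ occurs and
> $$\hat d(\Psi)+4\varepsilon\,\hat d(0)+\|R_1-\hat\Lambda\|\le\hat d(R_1).\tag{1}$$
> Otherwise return $\hat\Lambda$. Both $R$ and $\hat\Lambda$ use all $n$ observations.

Steps 1–3 combine two known tools: U-statistics for Frobenius distances (Chen et al., 2010) and medians of block estimates (Joly and Lugosi, 2016).

## 3 Theoretical properties

### 3.1 Positive-definiteness

Reweighting preserves the range of $S$. It changes the sample variances, however, and so it moves the range of $R$. The first lemma quantifies this effect.

**Lemma 1** *Fix a data matrix $X$ for which $R$ is singular and $\gamma(R)>0$. Let $\lambda$ be the smallest positive eigenvalue of $R$. Then $M\ne0$ for almost every $W$, and*
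$$\mathbb E\big[\|M\|\,\big|\,X\big]\ge\frac{\lambda\,\gamma(R)}{512\,n^6p^4}.$$

**Theorem 1** *For every density $f$ and every $1\le T\le\infty$, with probability one $\hat\Lambda$ is a positive-definite correlation matrix and $\|\hat\Lambda-R\|\le n^{-2}$.*

In particular, every entry of $\hat\Lambda$ keeps the first-order behavior of the corresponding sample correlation.

### 3.2 Mean squared error

The next lemma takes the place of a Wishart identity. It says that the original and reweighted scatter matrices are exchangeable up to a factor of two, uniformly over $\mathcal F$, once a common scale is ignored.

**Lemma 2** *Let $f\in\mathcal F$. Let $h\ge0$ be measurable, with $h(aS_1,aS_2)=h(S_1,S_2)$ for all $a>0$. Then*
$$\mathbb E\,h(S^*,S)\le2\,\mathbb E\,h(S,S^*).$$

**Theorem 2** *Let $n,p\ge3$ and $1\le T\le\infty$. For every $f\in\mathcal F$ and every $\Theta\in\mathcal C_p$,*
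$$\mathbb E\|\hat\Lambda-\Theta\|^2\ \le\ \mathbb E\|R-\Theta\|^2-\tfrac1{48}\mathbb E\|M\|^2\ <\ \mathbb E\|R-\Theta\|^2.\tag{2}$$
*In particular, $\mathrm{MSE}(\hat\Lambda)<\mathrm{MSE}(R)$ for every $f\in\mathcal F$ with finite variances.*

The target $\Theta$ need not be related to $f$. This is possible because adding $M/6-N/12$ to $R$ does not lower its mean in the positive-semidefinite order, while it lowers its expected squared norm. No moments are needed, so (2) also covers the normalized shape matrix of a multivariate Cauchy law.

The proof of the first inequality in (2) uses no special property of the map $\operatorname{cor}$. It therefore gives a general principle: an estimator whose rank can be raised by this form of Bagging is inadmissible.

**Corollary 1** *Let $\delta(S)\in\mathcal C_p$ satisfy $\delta(aS)=\delta(S)$ for all $a>0$. Suppose that $\operatorname{rank}(\delta(S)+\delta(S^*))>\operatorname{rank}\delta(S)$ with positive probability under some $f\in\mathcal F$ with finite variances. Then $\delta$ is inadmissible over the members of $\mathcal F$ with finite variances.*

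**Proof** Run Algorithm 1 with $\delta$ in place of $\operatorname{cor}$. When the rank increases, some null vector of $\delta(S)$ is not a null vector of $\delta(S^*)$, so $M\ne0$. Apply the first inequality in (2). □

### 3.3 Large gains in high dimensions

By Theorem 1, the gain in (2) is small. Its use is to absorb the errors of a test. A validation test that chooses between $\Psi$ and $R$ sometimes picks a bad $\Psi$, and at such a distribution nothing need offset that loss. With $\hat\Lambda$ as the fallback, the gain in (2) offsets it.

Two facts are needed. The first is that the test rarely errs.

**Lemma 3** *There is $K_0=K_0(\kappa)$ such that, if $f\in\mathcal F_\kappa$ and $\varepsilon\le1/2$, then for each fixed symmetric matrix $\Theta$,*
$$\Pr\Big(\big|\hat d(\Theta)-\|\Theta-\Lambda\|\big|>\varepsilon\|\Lambda\|\Big)\le(p+1)e^{-k/8}.$$

This is not enough by itself, because our lower bound on the gain vanishes as $\Lambda$ degenerates. The second fact implies that $\Pr(\mathcal G)$ vanishes faster.

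**Lemma 4** *Let $f\in\mathcal F_\kappa$ and $p\ge n\ge n_0(\kappa)$. Let $R_V$ and $\Lambda_V$ be the principal submatrices on a set $V$ of variables, and let $1\le l\le\min(|V|,\nu)$. Then $\varrho=\lambda_l(R_V)/\lambda_l(\Lambda_V)$ satisfies*
$$\Pr(\varrho<p^{-27})\le2p^{-6},\qquad \mathbb E\varrho^5\le p^{11}.$$

**Theorem 3** *There is $K=K(\kappa)$ with the following property. Let $p\ge n$ and $K\log p\le m\le n/2$. Let $\Psi$ be any positive-definite correlation estimator based on the first $n-m$ observations. Then $\tilde\Lambda$ is positive-definite with probability one, and the following hold.*

(i) *$\mathrm{MSE}(\tilde\Lambda)<\mathrm{MSE}(R)$ for every $f\in\mathcal F_\kappa$.*

(ii) *If $f\in\mathcal F_\kappa$ and $\lambda_p(\Lambda)\ge p^{-3}$, then*
$$\sqrt{\mathrm{MSE}(\tilde\Lambda)}\le\sqrt{\mathrm{MSE}(\Psi)}+K\Big(\frac{p\sqrt m}{n}+\|\Lambda\|\sqrt{\frac{\log p}{m}}\Big).\tag{3}$$

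(iii) *Consider a sequence of such problems with $\kappa$ fixed, $n\to\infty$, $\lambda_p(\Lambda)\ge p^{-3}$ and*
$$m=o(n),\qquad \frac{\|\Lambda\|^2}{p^2}=o\Big(\frac{m}{n\log p}\Big).\tag{4}$$
*Then the remainder in (3) is $o(\sqrt{\mathrm{MSE}(R)})$, and for every $\eta>0$,*
$$\Pr\big(\|\tilde\Lambda-\Lambda\|\le(1+\eta)\|\Psi-\Lambda\|\big)\to1.$$

Part (i) has no remainder and no condition on $\Lambda$ or on the quality of $\Psi$. The quantity $\|\Lambda\|^2/p^2$ in (4) is the mean squared population correlation.

### 3.4 Necessity of a restriction on the density

**Theorem 4** *Suppose that a possibly randomized estimator $\delta$ satisfies $\mathrm{MSE}(\delta)\le\mathrm{MSE}(R)$ for every bounded, compactly supported density. Then $\delta=R$ almost surely under every density.*

Hence, when $p\ge n$, every positive-definite estimator is worse than $R$ for some continuous distribution. The proof combines contamination in the manner of Bahadur and Savage (1956) with a reduction to multinomial problems, as in Cohen and Kuo (1985).

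## 4 Application to existing estimators

Any matrix estimator can be turned into a valid $\Psi$. Apply $\Pi$, which does not increase the loss, and then mix in an arbitrarily small multiple of the identity.

**Corollary 2** *Let $p\ge n\to\infty$, $\log p=o(n)$ and $m=\lceil\sqrt{n\log p}\,\rceil$. For all large $n$, $\tilde\Lambda$ has smaller MSE than $R$ at every log-concave density. Along any sequence of log-concave densities for which the eigenvalues of $\Lambda$ lie between $p^{-3}$ and a fixed constant, the following also hold.*

(a) *If $\Pr(\|\Psi-\Lambda\|\le(1-\eta)\|R-\Lambda\|)\to1$ for some $\eta>0$, then $\Pr(\tilde\Lambda=\Psi)\to1$.*

(b) *If $\mathrm{MSE}(\Psi)=o(p^2/n)$, then $\mathrm{MSE}(\tilde\Lambda)/\mathrm{MSE}(R)\to0$. When $p/n\to\infty$, this holds already for $\Psi=I$.*

For instance, take $\Psi$ to be a thresholding or nonlinear shrinkage estimator. In the setting of the corollary, wherever it improves on $R$ by a constant factor, it is returned unchanged with probability tending to one. It then keeps its rate and its limiting loss in probability. At log-concave densities where its own assumptions fail, the safeguarded version still has smaller MSE than $R$.

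## 5 Summary

Resampling moves the range of a singular sample correlation matrix. We have used this effect to dominate $R$ under Frobenius loss, for all $n,p\ge3$, over all log-concave and symmetric unimodal densities with finite variances. For $p\ge n$ and $n$ large compared with $\log p$, the same effect lets any estimator be safeguarded over all log-concave densities.

These results settle what is possible, and we report no numerical experiments. The gain of $\hat\Lambda$ alone is negligible in practice, and the constants in Algorithm 2 are too large for typical sample sizes. It remains open to find practical constants, to safeguard estimators when $p<n$, and to treat unimodal densities that are neither symmetric nor log-concave.

## Appendix A: proofs of Lemmas & Theorems

We write $y_j$ for the $j$-th column of $Y$. The letters $c$ and $C$ denote positive constants that depend only on $\kappa$.

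**Proof of Lemma 1** Put $u_j=y_j/|y_j|$, $d_j=(u_j^\top Wu_j)^{-1/2}$ and $D=\operatorname{diag}(d_j)$. Then
$$r_{jl}=u_j^\top u_l,\qquad r^*_{jl}=d_jd_l\,u_j^\top Wu_l.\tag{5}$$
Let $Q$ be the orthogonal projection onto the range of $R$, and let $P=I-Q$. Since $W\succeq I/2$, we have $R^*\succeq\frac12DRD\succeq\frac\lambda2DQD$. Also $M\succeq R^*-4R$ and $PR=0$. Therefore
$$\sqrt p\,\|M\|\ge\langle P,M\rangle\ge\langle P,R^*\rangle\ge\frac\lambda2\operatorname{tr}(PDQD)=\frac\lambda4\sum_{j,l}Q_{jl}^2(d_j-d_l)^2,\tag{6}$$
where the last step uses $Q_{jj}=\sum_lQ_{jl}^2$. From $R\preceq pQ$ we get $Q_{jj}\ge1/p$. Hence
$$\sum_{j\ne l}Q_{jl}^2=\sum_jQ_{jj}(1-Q_{jj})\ge\frac{\operatorname{tr}P}{p}\ge\frac1p.\tag{7}$$

Fix $j\ne l$ and let $F=u_ju_j^\top-u_lu_l^\top$. This matrix has trace zero, and $\|F\|^2=2(1-r_{jl}^2)\ge2\gamma(R)$. We have $d_j^{-2}-d_l^{-2}=\langle W,F\rangle$, so the mean value theorem gives $|d_j-d_l|\ge\frac14|\langle W,F\rangle|$. Since $W$ has a density, this is almost surely positive. By (6) and (7), $M\neq0$ almost surely.

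The matrix $A$ is uniform on a ball of dimension $n(n-1)/2$. Thus
$$\mathbb E\langle A,F\rangle^2=\frac{\tau^2\|F\|^2}{n(n-1)/2+2}\ge\frac{\tau^2\|F\|^2}{n^2}.$$
Since $\|W-I-A\|\le\tau^2\le\tau/(2n)$, the $L^2$ norm of $\langle W,F\rangle$ is at least $\tau\|F\|/(2n)$. Hence $\mathbb E(d_j-d_l)^2\ge\tau^2\gamma(R)/(32n^2)$. Substituting this and (7) into (6) gives the bound. □

**Proof of Theorem 1** In (5), both $|u_j^\top Wu_l-r_{jl}|$ and $|(d_jd_l)^{-1}-1|$ are at most $e^\tau-1\le2\tau$. Since $|r^*_{jl}|\le1$, it follows that $|r_{jl}^*-r_{jl}|\le4\tau$. So $\|R^*-R\|\le2n^{-2}$.

We have $R^*-4R\preceq R^*-R$, so monotonicity of eigenvalues gives $\|M\|\le2n^{-2}$. The same bound holds for $N$. Consequently $\|Z-R\|\le n^{-2}/2$, $s<1$, and $s\|I-Z\|\le sp\le n^{-2}/2$. Each run is therefore a correlation matrix within $n^{-2}$ of $R$.

A run with $s>0$ is positive-definite, and a run with $s=0$ equals $R$. The matrix $Y$ has a density. If $p<n$, then $R$ is almost surely positive-definite. If $p\ge n$, then $R$ is singular, and $\gamma(R)>0$ almost surely because $\nu\ge2$. Lemma 1 then gives $s>0$ almost surely. Averaging preserves all these properties. □

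**Proof of Lemma 2** Write $W=b^\top b$, where $b$ is lower triangular with positive diagonal. Using $b_{ii}\ge1+\log b_{ii}$ and $2\sum_i\log b_{ii}=\operatorname{tr}A$, we get
$$\|b-I\|^2\le\operatorname{tr}(e^A-I-A)\le\tau^2,\qquad\det b\ge e^{-n\tau/2}.$$
Put $\beta=1/(1+n\tau)$.

*Step 1: mixing the rows.* Fix $b$, and let $g$ be the joint density of $X$. In the symmetric unimodal case, $g$ will be a conditional density, specified below. We construct an $n\times n$ matrix $B$ such that
$$HB=\beta bH,\qquad\det B\ge\beta^n\det b,\qquad g(Bx)\ge g(x)\ \text{ for all }x.\tag{8}$$

Suppose first that $f$ is log-concave. Take
$$B=J+\beta H^\top bH=\beta I+(1-\beta)J+\beta H^\top(b-I)H.$$
Then $HB=\beta bH$ and $\det B=\beta^\nu\det b$. The entries of the last term are at most $\beta\tau=(1-\beta)/n$ in absolute value, so $B$ is doubly stochastic. The usual Schur-concavity argument (Marshall and Olkin, 1974) gives
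$$g(Bx)=\prod_if\Big(\sum_lB_{il}x_l\Big)\ge\prod_i\prod_lf(x_l)^{B_{il}}=g(x).$$

Now suppose that $f$ is symmetric unimodal. Translation does not change $Y$, so take the center to be 0. Generate i.i.d. pairs $(X_i,t_i)$ uniformly under the graph of $f$, and reorder them so that $t_1\ge\dots\ge t_n$. Reordering multiplies $Y$ on the left by an orthogonal matrix. This leaves the law of $(S,S^*)$ unchanged, since $W$ is independent of the pairs and its law is invariant under orthogonal conjugation.

It suffices to prove the lemma conditionally on the $t_i$. The $X_i$ are then independent and uniform on the symmetric convex sets $L_i=\{f>t_i\}$, which satisfy $L_1\subset\dots\subset L_n$. Let $g$ be their joint density, and take
$$B=\beta\big[I+(I-\mathbf 1e_1^\top)H^\top(b-I)H\big].$$
We have $HB=\beta bH$ and $B\mathbf 1=\beta\mathbf 1$, so $\det B=\beta^n\det b$.

Row $i$ of the perturbation in the bracket is $(H(e_i-e_1))^\top(b-I)H$. The vector $H(e_i-e_1)$ is supported on coordinates $1,\dots,i-1$. As $b$ is lower triangular, this row is supported on columns $1,\dots,i$. Its $\ell_1$ norm is at most $\sqrt{2n}\,\tau\le n\tau$. So $B$ is lower triangular with absolute row sums at most 1. It therefore maps $L_1\times\dots\times L_n$ into itself, which proves (8).

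In both cases, let $\phi\ge0$ satisfy $\phi(ay)=\phi(y)$ for $a>0$. By (8) and a change of variables,
$$\mathbb E\phi(bY)\le\int\phi(HBx)\,g(Bx)\,dx=(\det B)^{-p}\,\mathbb E\phi(Y)\le e^{pn^2\tau+pn\tau/2}\,\mathbb E\phi(Y).\tag{9}$$

*Step 2: inverting the weights.* The law of $W$ and the measure $(\det W)^{-n/2}dW$ are both invariant under orthogonal conjugation and under inversion. Let $\varphi$ be the density of the first with respect to the second, chosen continuous on $\{\|\log W\|<\tau\}$ and zero elsewhere. It has the same invariances.

The map $b\mapsto b^\top b$ has Jacobian $2^\nu\prod_ib_{ii}^i$. So $b$ has Lebesgue density
$$\pi(b)=2^\nu\varphi(b^\top b)\prod_ib_{ii}^{i-n}.$$
Inversion of lower triangular matrices has Jacobian $\prod_ib_{ii}^{-n}$, and $\varphi((bb^\top)^{-1})=\varphi(b^\top b)$. Hence the density of the inverse, evaluated at $b$, is $\pi(b)\prod_ib_{ii}^{n-2i}$.

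The $b_{ii}$ are the eigenvalues of $b$, so they lie between its extreme singular values. Thus $|\log b_{ii}|\le\tau/2$ wherever $\pi(b)>0$. Since $\sum_{i<n}|n-2i|\le n^2/2$, the law of $b^{-1}$ is at most $e^{n^2\tau/4}$ times the law of $b$.

*Step 3.* Apply (9) to $\phi(y)=h\big(y^\top y,(b^{-1}y)^\top b^{-1}y\big)$, for which $\phi(bY)=h(S^*,S)$. Average over $b$ and use Step 2 to replace $b^{-1}$ by $b$. This bounds $\mathbb Eh(S^*,S)$ by $\mathbb Eh(S,S^*)$ times
$$\exp\Big(\frac12+\frac1{4n}+\frac1{8p}\Big)\le e^{5/8}<2.\qquad\square$$

**Proof of Theorem 2** By Jensen's inequality it suffices to treat one run. Exchanging $S$ and $S^*$ exchanges $R$ with $R^*$, and $M$ with $N$. All four matrices are positive-semidefinite, as is $\Theta$. Lemma 2, applied to $\langle\Theta,M\rangle$, $\langle R,N\rangle$ and $\|M\|^2$, gives
$$\mathbb E\langle\Theta,N\rangle\le2\mathbb E\langle\Theta,M\rangle,\qquad \mathbb E\langle R^*,M\rangle\le2\mathbb E\langle R,N\rangle,\qquad\mathbb E\|N\|^2\le2\mathbb E\|M\|^2.$$
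Put $G=M-N/2$. The first two inequalities give
$$\mathbb E\langle G,R-\Theta\rangle\le\mathbb E\langle G,R\rangle\le\mathbb E\langle M,R-\tfrac14R^*\rangle=-\tfrac14\mathbb E\|M\|^2.$$
The third, together with $\langle M,N\rangle\ge0$, gives $\mathbb E\|G\|^2\le\frac32\mathbb E\|M\|^2$. Projection onto $\mathcal C_p$ does not increase the distance to $\Theta$, so
$$\mathbb E\|Z-\Theta\|^2\le\mathbb E\|R+G/6-\Theta\|^2\le\mathbb E\|R-\Theta\|^2-\tfrac1{24}\mathbb E\|M\|^2.$$
By convexity, $\|(1-s)Z+sI-\Theta\|^2\le\|Z-\Theta\|^2+sp^2$. Also $\mathbb E(sp^2)\le\frac1{48}\mathbb E\|M\|^2$. This proves the first inequality in (2).

It remains to show that $\Pr(M\ne0)>0$. Choose a data matrix for which $Y$ has rank two and pairwise linearly independent columns. Since $p\ge3$, its correlation matrix is singular. By Lemma 1 and continuity, the set of pairs $(X,A)$ with $\|A\|<\tau$ and $M\ne0$ is open and nonempty. This set is preserved when all rows are shifted by a common vector and multiplied by a common positive number. The set $\{f>0\}$ is convex and has positive measure, so it contains a ball. Moving the rows into this ball shows that $\Pr(M\ne0)>0$. □

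The quantities $R$, $R_1$, $\hat\Lambda$ and $\hat d(\Theta)$ do not depend on the locations and scales of the variables. When bounding them below, we assume that each variable has mean 0 and variance 1.

**Proof of Lemma 3** Suppose that each of $k$ independent values lies in a given interval with probability at least $3/4$. By Hoeffding's inequality, their median misses the interval with probability at most $e^{-k/8}$.

Every linear form in $\xi$ has kurtosis at most $C$. By Chebyshev's inequality, outside an event of probability $pe^{-k/8}$ we have $|v_j-1|\le Cq^{-1/2}$ for all $j$. Condition on such values $v_j$. Note that $\varepsilon\le1/2$ makes $q$ as large as we need once $K_0$ is large. The covariance matrix $\Sigma$ of $\zeta$ has entries $\rho_{jl}/\sqrt{v_jv_l}$, so
$$\|\Sigma-\Lambda\|\le Cq^{-1/2}\|\Lambda\|.\tag{10}$$

Put $\Xi_a=\zeta_a\zeta_a^\top-\Sigma$ and $\Delta=\Sigma-\Theta$. Then
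$$U=\|\Delta\|^2+\frac2q\sum_a\langle\Xi_a,\Delta\rangle+\frac1{q(q-1)}\sum_{a\ne b}\langle\Xi_a,\Xi_b\rangle.$$
The covariance operator of $\zeta\zeta^\top$ is dominated by its second moment operator. Comparing their squared Hilbert–Schmidt norms gives
$$\mathbb E\langle\Xi_1,\Xi_2\rangle^2\le\mathbb E(\zeta_1^\top\zeta_2)^4\le C\,\mathbb E(\zeta_1^\top\Sigma\zeta_1)^2\le C\|\Sigma\|^4.$$
The last step expands $\zeta_1^\top\Sigma\zeta_1$ in an eigenbasis of $\Sigma$ and uses Minkowski's inequality. The operator norm is at most the Hilbert–Schmidt norm, so $\mathbb E\langle\Xi_1,\Delta\rangle^2\le C\|\Sigma\|^2\|\Delta\|^2$. Hence
$$\operatorname{Var}U\le C\big(\|\Sigma\|^2\|\Delta\|^2/q+\|\Sigma\|^4/q^2\big).$$

With probability at least $3/4$, therefore, $|U-\|\Delta\|^2|\le t\|\Delta\|+t^2$, where $t=Cq^{-1/2}\|\Sigma\|$. This implies $\big|\sqrt{\max(U,0)}-\|\Delta\|\big|\le2t$. Take the median over blocks, and use (10) and $q\ge m/(8k)$. □

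**Proof of Lemma 4** Let $Y_V$ consist of the columns of $Y$ in $V$. Put $\sigma=\lambda_l(Y_V^\top Y_V)/\lambda_l(\Lambda_V)$. By the Courant–Fischer theorem,
$$\sigma/\max_j|y_j|^2\le\varrho\le\sigma/\min_j|y_j|^2.$$
We also use the elementary bound
$$|Hx|^2\ge\tfrac12\max_i(x_i-x_n)^2,\qquad x\in\mathbb R^n.\tag{11}$$

*Lower tail.* Let $z_i\in\mathbb R^l$ hold the top $l$ standardized population principal components of the $i$-th observation, restricted to $V$. Let $G$ be the $l\times l$ matrix with rows $z_i-z_n$, $i\le l$. For a unit vector $v$ in the span of the top $l$ eigenvectors, the $i$-th entry of $X_Vv$ is $a^\top z_i$, where $|a|^2\ge\lambda_l(\Lambda_V)$. By (11) and Courant–Fischer, $\sigma\ge s_{\min}(G)^2/(2n)$, where $s_{\min}$ is the least singular value.

Now $s_{\min}(G)$ is at least $l^{-1/2}$ times the least distance from a row of $G$ to the span of the other rows. Given all observations but the $i$-th, the $i$-th distance is at least $|e^\top z_i-e^\top z_n|$ for a fixed unit vector $e$. By the density bound, it is below $p^{-8}$ with probability at most $2\kappa p^{-8}$. Markov's inequality gives $\Pr(\max_j|y_j|^2>p^8)\le p^{-6}$. So, for large $n$, outside an event of probability $2p^{-6}$,
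$$\varrho\ge p^{-16}/(2n^2p^8)\ge p^{-27}.$$

*Fifth moment.* Let $\omega_i$ be orthonormal eigenvectors of $\Lambda_V$, in decreasing order of eigenvalue. By Courant–Fischer, $\lambda_l(Y_V^\top Y_V)\le\sum_{i\ge l}|X_V\omega_i|^2$. Minkowski's inequality and the twelfth moment bound give $(\mathbb E\sigma^6)^{1/6}\le Cp^2$.

For $n\ge62$, apply (11) to 61 differences, conditionally on $X_n$. This gives $\Pr(|y_j|\le t)\le(3\kappa t)^{61}$, so $\mathbb E|y_j|^{-60}\le C$. By Hölder's inequality, for large $n$,
$$\mathbb E\varrho^5\le(Cp^2)^5(Cp)^{1/6}\le p^{11}.\qquad\square$$

**Proof of Theorem 3** Take $K$ so large that the hypotheses force $\varepsilon\le1/2$ and $n\ge\max(n_0(\kappa),512)$. Positive-definiteness follows from Theorem 1.

Let $\mathcal B$ be the event that the estimate in Lemma 3 fails for one of $\Theta=0,\Psi,R_1$. These matrices are independent of the held-out data, so
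$$\Pr(\mathcal B)\le3(p+1)p^{-1375}\le p^{-1370}.$$
Outside $\mathcal B$ we have $\frac12\|\Lambda\|\le\hat d(0)\le\frac32\|\Lambda\|$. If (1) holds there, then
$$\|\Psi-\Lambda\|\le\|R_1-\Lambda\|-\|R_1-\hat\Lambda\|\le\|\hat\Lambda-\Lambda\|.\tag{12}$$
If (1) fails there, then
$$\|\hat\Lambda-\Lambda\|\le\|\Psi-\Lambda\|+\Omega,\qquad\text{where }\ \Omega=2\|R_1-\hat\Lambda\|+8\varepsilon\|\Lambda\|.\tag{13}$$

Put $\lambda=\lambda_\nu(\Lambda)$ and $\gamma=\gamma(\Lambda)$. Both are positive because $f$ is a density. The smaller eigenvalue of a $2\times2$ correlation matrix with off-diagonal entry $r$ is $1-|r|$. Apply Lemma 4 to the full set of variables with $l=\nu$, and to each pair with $l=2$. This gives
$$\Pr\big(\lambda_\nu(R)\ge p^{-27}\lambda,\ \gamma(R)\ge p^{-27}\gamma\big)\ge1-p^{-4}.\tag{14}$$

(i) Almost surely, $R$ has rank $\nu<p$. Lemma 1 and (14) give $\mathbb E\|M\|^2\ge\frac12p^{-130}(\lambda\gamma)^2$. By Theorem 2,
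$$\mathrm{MSE}(\hat\Lambda)\le\mathrm{MSE}(R)-p^{-131}(\lambda\gamma)^2.\tag{15}$$
Next use Markov's inequality and the moment bound of Lemma 4, for the full set and for a pair that attains $\gamma$. This gives $\Pr(\mathcal G)\le p^{161}\min(\lambda,\gamma)^5$. Hence
$$\Pr(\mathcal G\cap\mathcal B)\le\Pr(\mathcal G)^{4/5}\Pr(\mathcal B)^{1/5}\le p^{129-274}(\lambda\gamma)^2.$$
By (12), the loss of $\tilde\Lambda$ can exceed that of $\hat\Lambda$ only on $\mathcal G\cap\mathcal B$. So
$$\mathrm{MSE}(\tilde\Lambda)\le\mathrm{MSE}(\hat\Lambda)+4p^{-143}(\lambda\gamma)^2.$$
Together with (15), this proves (i).

(ii) Each $r_{jl}$ is a function of the sample means of $X_{ij}$, $X_{il}$, $X_{ij}^2$, $X_{il}^2$ and $X_{ij}X_{il}$. On the cube of half-side $1/4$ around their expectations, this function has bounded first and second derivatives.

By the fourth moment bound for sample means, the means leave the cube with probability at most $Cn^{-2}$. This holds for both sample sizes $n$ and $n-m$. The means for these two sample sizes differ in mean square by at most $C\big(\frac1{n-m}-\frac1n\big)$. Hence $\mathbb E\|R-R_1\|^2\le Cp^2m/n^2$. With Theorem 1, we obtain
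$$(\mathbb E\Omega^2)^{1/2}\le C\Big(\frac{p\sqrt m}n+\|\Lambda\|\sqrt{\frac{\log p}m}\Big).\tag{16}$$

If $\lambda_p(\Lambda)\ge p^{-3}$, then $\lambda,\gamma\ge p^{-3}$, and (14) gives $\Pr(\mathcal G^c\cup\mathcal B)\le2p^{-4}$. Outside this event, (13) gives $\|\tilde\Lambda-\Lambda\|\le\|\Psi-\Lambda\|+\Omega$. The event itself contributes at most $2p\sqrt{2p^{-4}}\le1\le p\sqrt m/n$ to the root mean squared error. Minkowski's inequality now gives (3).

(iii) We first show that
$$p/\big(\sqrt n\,\|R-\Lambda\|\big)=O_P(1).\tag{17}$$
Taylor expansion on the same cube gives, uniformly over pairs $j\ne l$,
$$\sqrt n(r_{jl}-\rho_{jl})=\frac1{\sqrt n}\sum_i\Big[X_{ij}X_{il}-\frac{\rho_{jl}}2\big(X_{ij}^2+X_{il}^2\big)\Big]+O_P(n^{-1/2}).$$
By the density bound, both $|X_{ij}|$ and $|X_{il}|$ exceed $1/(8\kappa)$ with probability at least $1/2$. So there is $c_0=c_0(\kappa)>0$ such that the summands, which have mean zero, have variance at least $c$ whenever $|\rho_{jl}|\le c_0$. Condition (4) implies $\|\Lambda\|=o(p)$, so all but $o(p^2)$ pairs have $|\rho_{jl}|\le c_0$.

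For these pairs and fixed $t>0$, the Berry–Esseen theorem gives $\Pr(\sqrt n|r_{jl}-\rho_{jl}|\le t)\le Ct+o(1)$. By Markov's inequality, at least half of them have error above $t/\sqrt n$, with probability at least $1-2Ct-o(1)$. This proves (17). It also shows that $\mathrm{MSE}(R)\ge cp^2/n$ for large $n$.

Under (4), the right side of (16) is $o(p/\sqrt n)$. This proves the claim about the remainder. Combined with (17) and Theorem 1, it also gives $\Omega/\|\hat\Lambda-\Lambda\|\to0$ in probability. On $\mathcal G\setminus\mathcal B$, either $\tilde\Lambda=\Psi$, or $\tilde\Lambda=\hat\Lambda$ and (13) yields
$$\big(1-\Omega/\|\hat\Lambda-\Lambda\|\big)\,\|\tilde\Lambda-\Lambda\|\le\|\Psi-\Lambda\|.$$
Since $\Pr(\mathcal G\setminus\mathcal B)\to1$, the proof is complete. □

**Proof of Theorem 4** *Step 1: freeing the target.* Let $f$ be bounded and compactly supported, and let $\Theta\in\mathcal C_p$ be positive-definite. Mix $f$, with weight $1-\eta$, with the uniform law on a centered ellipsoid whose covariance matrix is $\eta^{-2}\Theta$. The correlation matrix $\Lambda_\eta$ of the mixture tends to $\Theta$ as $\eta\to0$. The hypothesis, applied to the mixture, gives
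$$(1-\eta)^n\,\mathbb E_f\|\delta-\Lambda_\eta\|^2\le\mathbb E_f\|R-\Lambda_\eta\|^2+4p^2n\eta.$$
Let $\eta\to0$, and then extend to singular $\Theta$ by continuity. With $\Delta=\delta-R$, we obtain $\mathbb E_f\|\Delta\|^2\le16p^2$ and
$$\mathbb E_f\big[\|\Delta\|^2+2\langle\Delta,R-\Theta\rangle\big]\le0\qquad\text{for all }\Theta\in\mathcal C_p.\tag{18}$$
In particular, $a(x)=\mathbb E[\|\Delta\|^2\mid X=x]$ is locally integrable.

*Step 2: a multinomial limit.* Fix a Lebesgue point $x=(x_1,\dots,x_n)$ of $a$ that has no ties within any column. Almost every $x$ qualifies. For $l\ge1$, let
$$V_l=\{t\mathbf 1+z:\ |t|\le1,\ z\perp\mathbf 1,\ |z|\le1/l\}\subset\mathbb R^p.$$
Choose $\eta_l\to0$ so fast that the average of $a$ over $\prod_i(x_i+\eta_lV_l)$ tends to $a(x)$. Take $f$ to be the mixture of the uniform laws on the sets $x_i+\eta_lV_l$, with weights $\theta_i>0$. Let $w=(w_1,\dots,w_n)$ count the observations drawn from each component.

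Given $w$, the law of the sample does not depend on $\theta$. Also, $R$ converges in probability to a constant $R_w\in\mathcal C_p$ as $l\to\infty$. If at least two counts are nonzero, $R_w$ is the sample correlation matrix of the $x_i$ with multiplicities $w_i$. Otherwise $R_w=\mathbf 1\mathbf 1^\top$.

Taking equal weights shows that $\mathbb E[\|\Delta\|^2\mid w]$ is bounded in $l$. Pass to a subsequence along which $\mathbb E[\|\Delta\|^2\mid w]\to a_w$ and $\mathbb E[\Delta\mid w]\to\Delta_w$ for all $w$. Then $\|\Delta_w\|^2\le a_w$. By the Cauchy–Schwarz inequality, (18) becomes in the limit
$$\sum_w\binom nw\prod_i\theta_i^{w_i}\,\big[a_w+2\langle\Delta_w,R_w-\Theta\rangle\big]\le0.\tag{19}$$
By homogeneity, (19) holds for all positive vectors $\theta$.

*Step 3: isolating one term.* Terms with $a_w=0$ vanish. Suppose that some $a_w$ is positive, and let $v$ have the largest Euclidean norm among such $w$. Every other such $w$ satisfies $v^\top w<|v|^2$. Take $\Theta=R_v$ and $\theta_i=e^{tv_i}$. As $t\to\infty$, the positive term $w=v$ dominates the sum in (19), which is a contradiction.

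So all $a_w$ vanish. Since $a_{(1,\dots,1)}\ge a(x)/n!$, we conclude that $a=0$ almost everywhere. □

**Proof of Corollary 2** Take $\kappa$ such that $\mathcal F_\kappa$ contains all log-concave densities. We have $m=o(n)$ and $m/\log p\to\infty$, so Theorem 3(i) applies for large $n$. Bounded eigenvalues give $\|\Lambda\|^2=O(p)$, so (4) holds.

For (a), consider the event $\{\tilde\Lambda\ne\Psi\}$. On it, Theorem 1 and (17) give $\|\tilde\Lambda-\Lambda\|=(1+o_P(1))\|R-\Lambda\|$. By Theorem 3(iii) and the hypothesis on $\Psi$, this event has probability tending to zero.

Part (b) follows from (3), Theorem 3(iii) and $\mathrm{MSE}(R)\ge cp^2/n$. For $\Psi=I$, we have $\mathrm{MSE}(\Psi)\le\|\Lambda\|^2=O(p)$. □

## References

Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proceedings of the American Mathematical Society, 6*, 170–176.

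Bahadur, R. R., & Savage, L. J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. *The Annals of Mathematical Statistics, 27*, 1115–1122.

Bickel, P. J., & Levina, E. (2008). Covariance regularization by thresholding. *The Annals of Statistics, 36*, 2577–2604.

Bongiorno, C. (2020). Bootstraps regularize singular correlation matrices. arXiv:2004.03165.

Breiman, L. (1996). Bagging predictors. *Machine Learning, 24*, 123–140.

Chen, S. X., Zhang, L.-X., & Zhong, P.-S. (2010). Tests for high-dimensional covariance matrices. *Journal of the American Statistical Association, 105*, 810–819.

Chételat, D., & Wells, M. T. (2016). Improved second order estimation in the singular multivariate normal model. *Journal of Multivariate Analysis, 147*, 1–19.

Cohen, M. P., & Kuo, L. (1985). The admissibility of the empirical distribution function. *The Annals of Statistics, 13*, 262–271.

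Higham, N. J. (2002). Computing the nearest correlation matrix—a problem from finance. *IMA Journal of Numerical Analysis, 22*, 329–343.

James, W., & Stein, C. (1961). Estimation with quadratic loss. *Proceedings of the Fourth Berkeley Symposium on Mathematical Statistics and Probability, 1*, 361–379.

Joly, E., & Lugosi, G. (2016). Robust estimation of U-statistics. *Stochastic Processes and their Applications, 126*, 3760–3773.

Karamikabir, H., & Arashi, M. (2026). Marginal-free nonlinear shrinkage of normal-scores correlation matrices in high-dimensional nonparanormal models. arXiv:2607.19825.

Konno, Y. (2009). Shrinkage estimators for large covariance matrices in multivariate real and complex normal distributions under an invariant quadratic loss. *Journal of Multivariate Analysis, 100*, 2237–2253.

Kubokawa, T., & Srivastava, M. S. (1999). Robust improvement in estimation of a covariance matrix in an elliptically contoured distribution. *The Annals of Statistics, 27*, 600–609.

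Ledoit, O., & Wolf, M. (2004). A well-conditioned estimator for large-dimensional covariance matrices. *Journal of Multivariate Analysis, 88*, 365–411.

Ledoit, O., & Wolf, M. (2020). Analytical nonlinear shrinkage of large-dimensional covariance matrices. *The Annals of Statistics, 48*, 3043–3065.

Lin, S. P., & Perlman, M. D. (1985). A Monte Carlo comparison of four estimators of a covariance matrix. In *Multivariate Analysis VI* (pp. 411–429). North-Holland.

Lovász, L., & Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms, 30*, 307–358.

Marshall, A. W., & Olkin, I. (1974). Majorization in multivariate distributions. *The Annals of Statistics, 2*, 1189–1200.

Schäfer, J., & Strimmer, K. (2005). A shrinkage approach to large-scale covariance matrix estimation and implications for functional genomics. *Statistical Applications in Genetics and Molecular Biology, 4*(1).

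Wang, C., Du, J., & Fan, X. (2022). High-dimensional correlation matrix estimation for general continuous data with Bagging technique. *Machine Learning*. https://doi.org/10.1007/s10994-022-06138-3

Xue, L., Ma, S., & Zou, H. (2012). Positive-definite $\ell_1$-penalized estimation of large covariance matrices. *Journal of the American Statistical Association, 107*, 1480–1491.
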